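# THE COST OF NOT LEAVING THE OPTIMAL FACE IN THE MAXIMIZATION OF CONCAVE FUNCTIONS WITH BOX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *This paper considers the maximization of a concave function with L-Lipschitz gradient on a box of diameter D. Friedlander and Martínez gave a test that abandons a face only when its closure contains no solution. We determine what such a guarantee costs. Fix a closed face, and consider deterministic first-order methods that make N evaluations, of which at most m < N lie outside the face whenever it contains a solution. For a half-dimensional face of a cube whose dimension is large relative to N, the best worst-case error has exact order LD²/(N(m+1)), even for quadratics. Thus never leaving the face reduces the optimal rate from 1/N² to 1/N, and the optimal rate requires a positive fraction of the evaluations to lie outside the optimal face. In Hilbert space, we prove that a worst-case rate o(1/N) on all compact boxes is incompatible with finite identification of a single, possibly degenerate, active bound. The rate O(1/N) is compatible with it.*

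**Keywords:** Optimization; box constraints; chopped gradient; oracle complexity.

## 1. INTRODUCTION

We consider the problem

$$\text{Maximize } f(z)\quad \text{s.t. } l\le z\le u, \tag{1.1}$$

where $f$ is concave and has a Lipschitz gradient. Obstacle problems and bounded least squares problems belong to the particular case where $f$ is quadratic.

An active set method for (1.1) works in one face of the box at a time, and must decide when to leave it. Ideally, it does not leave a face that contains a solution, so that the fixed variables drop out of the problem.

Friedlander and Martínez [7, 8] showed that this decision can be made safely without solving the subproblem on the face and without any nondegeneracy condition. Their test compares the internal gradient with the *square* of the "chopped gradient". In its strictest form ($M=1$ in [8]), it allows an escape step only if the closed face contains no solution. No worst-case rate is given in [8].

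Most other identification results need a hypothesis on the solution. Examples are nondegeneracy [3, 14], strict concavity of a quadratic [5], a strong second-order condition [11], and, for nonasymptotic bounds, metric subregularity [4].

On the other hand, if faces are disregarded, the best worst-case error after $N$ evaluations has order $1/N^2$ in high dimension [16, 17]. Accelerated methods attain this rate, and they have been observed to leave the optimal face after reaching it [2]. Their work outside the optimal support is studied in [6] for regularized PageRank. Garber [9] proves that methods relying on sparse proximal operations cannot in general be accelerated, but in his model the access to the feasible set is restricted.

These facts suggest a question. *Can a method keep the guarantee of Friedlander and Martínez and also have the optimal rate? If not, how often must it leave the optimal face?* We let the method know the box, the face and the Lipschitz constant, and we let it evaluate $f$ and the full gradient at any feasible point.

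This paper gives three answers, all for deterministic methods in high dimension.

First, with $N$ evaluations, at most $m$ of which may lie outside the face when it is optimal, the best worst-case error has order $1/(N(m+1))$ (Corollary 3.1, for a half-dimensional face of a cube). The lower bound holds for quadratics. It exceeds the classical one by a factor of order $N/(m+1)$. For $m=0$ it is attained by the squared chopped gradient test with accelerated inner steps, so that test is optimal up to a constant.

Second, for general concave functions it is not enough to release a few of the correct bounds. On some problem, a method with the optimal rate must release almost all of them at a positive fraction of its evaluations (Theorem 3.3 and Remark (ii)).

Third, in Hilbert space the obstruction persists forever. On a suitable compact box, a method with worst-case rate $o(1/N)$ must, for some $f$, evaluate infinitely often outside a facet that contains all the solutions (Theorem 3.4).

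The lower bounds use resisting oracles and chain quadratics [16, 17], and the smoothing technique of Guzmán and Nemirovski [10]. The new ingredient is a pair of functions that disagree on whether the face is optimal and cannot be told apart without many evaluations outside it.

### Notation

$\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_1$ is the 1-norm.

$[v]_+$ is the componentwise positive part of $v$.

$P_C$ is the projection onto the closed convex set $C$.

## 2. THE NEW ALGORITHMS

### General Hypotheses

Fix a proper closed face $F$ of the box, of positive dimension. After translating and reflecting the coordinates, we may write $z=(x,y)\in\mathbb R^d\times\mathbb R^q$ and

$$\Omega=\prod_{i=1}^d[-r_i,r_i]\times\prod_{i=1}^q[0,\gamma_i],\qquad F=\{z\in\Omega\mid y=0\},$$

with $r_i,\gamma_i>0$. Let $D$ and $D_F$ be the diameters of $\Omega$ and $F$, and let $H=(\sum\gamma_i^2)^{1/2}$. Thus $D^2=D_F^2+H^2$.

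Let $\mathcal C_L$ be the class of differentiable concave functions on the whole space whose gradient $g$ is $L$-Lipschitz. We write $f^*=\max_\Omega f$. We call $F$ *optimal* if it contains a maximizer of $f$ on $\Omega$. We call it *strictly optimal* if every maximizer lies in $F$ and satisfies $\partial f/\partial y_i<0$ for all $i$. The chopped gradient of [7, 8] at $z\in F$ is

$$g^c(z)=(0,[\nabla_yf(z)]_+).$$

A *method* is a deterministic rule that chooses $z^{k}\in\Omega$ from the values of $f$ and $g$ at $z^1,\dots,z^{k-1}$. All evaluation points count, including rejected trial points. A method that stops is regarded as repeating its first point. We define

$$e_N(f)=f^*-\max_{k\le N}f(z^k),\qquad \nu_N(f)=\#\{k\le N\mid z^k\notin F\}.$$

**LEMMA 2.1:** *Let $f\in\mathcal C_L$, $z\in F$ and $\max_Ff-f(z)\le\delta$. If*

$$\|g^c(z)\|^2>2L\delta, \tag{2.1}$$

*then $F$ is not optimal. If (2.1) fails, then*

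$$f^*-f(z)\le\delta+2H\sqrt{2L\delta}. \tag{2.2}$$

*Proof:* Let $\bar z$ maximize $f$ on $F$. By [17, Theorem 2.1.5],

$$f(z)\le f(\bar z)+\langle g(\bar z),z-\bar z\rangle-\|g(z)-g(\bar z)\|^2/(2L).$$

The scalar product is nonpositive, so $\|g^c(z)-g^c(\bar z)\|\le\sqrt{2L\delta}$. If $F$ is optimal, then $g^c(\bar z)=0$ and (2.1) fails.

Whenever (2.1) fails, $\|g^c(\bar z)\|\le2\sqrt{2L\delta}$. For $(x,y)\in\Omega$, concavity gives

$$f(x,y)\le f(\bar z)+\langle g(\bar z),(x,0)-\bar z\rangle+\langle\nabla_yf(\bar z),y\rangle\le f(\bar z)+H\|g^c(\bar z)\|.$$

This proves (2.2). $\square$

With $\delta=D_F\|\nabla_xf(z)\|$, (2.1) is the quadratic inequality in Step 1 of [8, Algorithm 2.1] for $M=1$. Similar estimates underlie safe screening [15].

We use a known form of Nesterov's method that keeps all points feasible [1, 13]. Given a closed convex set $C$ and $a_0=w_0\in C$, the *accelerated steps on $C$ from $a_0$* are defined for $t\ge1$, with $\theta_t=2/(t+1)$, by

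$$b_t=(1-\theta_t)a_{t-1}+\theta_tw_{t-1},\qquad w_t=P_C\Big(w_{t-1}+\frac{t}{2L}g(b_t)\Big),\qquad a_t=(1-\theta_t)a_{t-1}+\theta_tw_t.$$

Step $t$ needs one evaluation, at $b_t$, and $b_1=a_0$. Put

$$\delta_t=\frac{LD_F^2}{2t(t+1)}.$$

**ALGORITHM 2.1:** Let $N\ge4$ and $0\le m<N$. Define $T=\lfloor N/2\rfloor-1$ and $s=\min\{m,T\}$.

*Step 1* (Work in the face). Take $T$ accelerated steps on $F$ from $0$. Call the result $\hat z$ and evaluate at $\hat z$.

*Step 2* (Test the chopped gradient). If $\|g^c(\hat z)\|^2>2L\delta_T$, go to Step 4.

*Step 3* (Make a short excursion). If $s=0$, stop. Otherwise take $s$ accelerated steps on $\Omega$ from $\hat z$ and evaluate at the result $a_s$. If $f(a_s)\le f(\hat z)+\delta_T$, stop.

*Step 4* (Abandon the face). Carry the accelerated steps on $\Omega$ from $\hat z$ up to $t=T$. Evaluate at $a_T$ and stop.

The next algorithm makes no excursion and does not need $N$ in advance.

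**ALGORITHM 2.2:**

*Step 1* (Work in the face). Take accelerated steps on $F$ from $0$, evaluating also at each $a_t$. As soon as $\|g^c(a_t)\|^2>2L\delta_t$, go to Step 2.

*Step 2* (Abandon the face). Start new accelerated steps on $\Omega$ from that point, again evaluating at each $a_t$.

*Remark:* By (2.2), an accuracy $1/N^2$ in the face certifies only an accuracy $1/N$ in the box. The excursion improves this certificate by a factor of order $m$. We shall see that no other strategy does essentially better.

## 3. COMPLEXITY RESULTS

The results of this section are the following.

**THEOREM 3.1:** *Let $f\in\mathcal C_L$.*

*(a) Algorithm 2.1 makes at most $N$ evaluations, and $\nu_N(f)\le m$ if $F$ is optimal. In all cases,*

$$e_N(f)\le32L\Big(\frac{D^2}{N^2}+\frac{D_F}{N}\min\Big\{H,\frac{D}{m+1}\Big\}\Big). \tag{3.1}$$

*(b) Algorithm 2.2 never evaluates outside $F$ if $F$ is optimal. In all cases, $e_N(f)\le20LD^2/N$ for every $N\ge4$.*

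*Both statements also hold for bounded boxes in $\ell^2\times\mathbb R^q$.*

In the next two theorems $\Omega=[-r,r]^d\times[0,\gamma]^q$ and $0\le m<N$.

**THEOREM 3.2:** *Let $d\ge4N^2(m+1)$ and $q\ge2N(m+1)$. Assume that a method satisfies*

$$e_N(f)\le\frac{LD_FH}{400\,N(m+1)}$$

*for every quadratic $f\in\mathcal C_L$. Then $\nu_N(f)>m$ for some quadratic $f\in\mathcal C_L$ for which $F$ is strictly optimal.*

**THEOREM 3.3:** *Let $d\ge4N^2$, and let $\kappa\in\{1,\dots,q\}$. Assume that a method satisfies*

$$e_N(f)\le\frac{LD_F}{600\,N}\min\Big\{\gamma\sqrt\kappa,\frac{D_F}{m+1}\Big\}$$

*for every $f\in\mathcal C_L$. Then, for some $f\in\mathcal C_L$ for which $F$ is strictly optimal, more than $m$ of the points $z^1,\dots,z^N$ have fewer than $\kappa$ of the bounds $y_i\ge0$ active. This remains true if each evaluation reveals the germ of $f$ at the point, and hence all its derivatives that exist there.*

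**COROLLARY 3.1:** *Let $N\ge4$ and $0\le m<N$, and let $\Omega$ be a cube with $d=q\ge4N^2(m+1)$. Let $E(N,m)$ be the infimum of $\sup_{f\in\mathcal C_L}e_N(f)$ over the methods that satisfy $\nu_N(f)\le m$ whenever $F$ is optimal. Then*

$$\frac1{800}\,\frac{LD^2}{N(m+1)}\le E(N,m)\le55\,\frac{LD^2}{N(m+1)}.$$

*The same bounds hold if $\mathcal C_L$ is replaced by its quadratic members.*

**THEOREM 3.4:** *Let $\rho_N>0$ and integers $0\le m_N<N$ satisfy $\liminf N(m_N+1)\rho_N=0$. There is a compact box*

$$\Omega=\prod_{i\ge1}[-r_i,r_i]\times[0,1]\subset\ell^2\times\mathbb R,$$

*of diameter less than $2$, with the following property. If a method satisfies $\sup_{f\in\mathcal C_1}e_N(f)\le\rho_N$ for all large $N$, then there is $f\in\mathcal C_1$, all of whose maximizers lie in the facet $F=\{y=0\}$, such that $\nu_N(f)>m_N$ for infinitely many $N$.*

*In particular, if $\liminf N\rho_N=0$, the box can be chosen so that every such method evaluates infinitely often outside $F$ for some $f$ of this kind.*

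The proofs rest on four lemmas. The first is standard. We prove it because we need it for an arbitrary comparison point.

**LEMMA 3.1:** *For $f\in\mathcal C_L$, the accelerated steps on $C$ satisfy*

$$f(z)-f(a_t)\le\frac{2L\|z-a_0\|^2}{t(t+1)}\qquad\text{for all } z\in C,\ t\ge1.$$

*Proof:* Let $\lambda\ge f$ be the linearization of $f$ at $b_t$. We have $a_t-b_t=\theta_t(w_t-w_{t-1})$ and $\theta_t/2\le1/t$. Therefore

$$f(a_t)\ge\lambda(a_t)-\frac L2\|a_t-b_t\|^2\ge(1-\theta_t)f(a_{t-1})+\theta_t\Big[\lambda(w_t)-\frac Lt\|w_t-w_{t-1}\|^2\Big].$$

The point $w_t$ maximizes the strongly concave function $\lambda(w)-\frac Lt\|w-w_{t-1}\|^2$ on $C$. So the bracket is at least

$$f(z)-\frac Lt\|z-w_{t-1}\|^2+\frac Lt\|z-w_t\|^2.$$

Multiplying by $t(t+1)$, we obtain

$$t(t+1)(f(z)-f(a_t))\le t(t-1)(f(z)-f(a_{t-1}))+2L(\|z-w_{t-1}\|^2-\|z-w_t\|^2).$$

Summation gives the result. $\square$

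*Proof of Theorem 3.1:* The points of $F$ have norm at most $D_F/2$. So $t$ steps on $F$ from $0$ give a point whose value is within $\delta_t$ of $\max_Ff$.

(a) Step 1 uses $T+1$ evaluations. Steps 3 and 4 together use at most $T+1$ more, because $b_1=\hat z$ has already been evaluated. The total is at most $N$.

If $F$ is optimal, the test of Step 2 fails by Lemma 2.1, and $f^*\le f(\hat z)+\delta_T$. The algorithm then stops at Step 3. Only the $s$ points $b_2,\dots,b_s,a_s$ can lie outside $F$, and there are none if $s=0$.

Put $\Theta=\sqrt{T(T+1)}$, and note that $\Theta\ge N/4$ for $N\ge4$. If Step 4 is executed, Lemma 3.1 gives $e_N\le32LD^2/N^2$. Otherwise (2.2) gives

$$e_N\le 8LD_F^2/N^2+8LD_FH/N.$$

This settles the case $m=0$, since $H\le D$.

Suppose now that $m\ge1$ and that the algorithm stops at Step 3. Put $S=\sqrt{s(s+1)}$, so that $(m+1)/4\le S\le\Theta$. Let $z^*$ be a maximizer, and let $\tau=D_FS/(2D\Theta)\le1$. Apply Lemma 3.1 to the excursion, with $z=\hat z+\tau(z^*-\hat z)$. By concavity,

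$$\tau(f^*-f(\hat z))\le f(z)-f(\hat z)\le f(a_s)-f(\hat z)+2L\tau^2D^2/S^2\le2\delta_T.$$

Hence $e_N\le2LD_FD/(\Theta S)\le32LD_FD/(N(m+1))$, and (3.1) follows.

(b) The first assertion follows from Lemma 2.1. Let $t=\lfloor N/4\rfloor$, so that $t(t+1)\ge N^2/28$. Each accelerated step costs at most two evaluations. If the test fails in each of the first $t$ steps, (2.2) gives

$$e_N\le14LD_F^2/N^2+11LD_FH/N.$$

Otherwise at least $t$ steps on $\Omega$ are completed, and $e_N\le56LD^2/N^2$. Both bounds are at most $20LD^2/N$.

Finite dimension was not used in these arguments. $\square$

**LEMMA 3.2:** *Given a set of $B\ge2N$ coordinates and at most $N$ points, there is a unit vector $v$, supported on these coordinates and orthogonal to these points, such that $\|v\|_1\ge\sqrt{B/2}$ and $\|[v]_+\|_1\ge\sqrt{B/8}$.*

*Proof:* Let $\omega$ be a vertex of the polytope cut from $[-1,1]^B$ by the orthogonality conditions. At least $B-N\ge B/2$ of its components are $\pm1$, and $\|\omega\|_1\ge\|\omega\|^2$. So $v=\omega/\|\omega\|$ satisfies $\|v\|_1\ge\|\omega\|\ge\sqrt{B/2}$. Either $v$ or $-v$ satisfies the second inequality. $\square$

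We now describe two adversaries that answer the evaluations of a method. Both use *hidden variables* $\langle v,z\rangle$. Each hidden variable has its own block of coordinates, and the blocks are disjoint, so the vectors $v$ are orthonormal.

To *fix* a variable at time $k\le N$ means to choose its vector $v$ by Lemma 3.2, orthogonal to $z^1,\dots,z^k$. Variables that are still free after the $N$-th answer are fixed then. Consequently:

(3.2) *A variable that was not fixed before time $k$ vanishes at $z^k$.*

Let $K$ be a positive integer. Since $\lfloor a\rfloor\ge a/2$ for $a\ge1$, Lemma 3.2 also gives:

(3.3) *A variable whose block consists of $\lfloor d/K\rfloor\ge2N$ coordinates of $x$ takes on $\Omega$ every value of modulus at most $D_F/(4\sqrt K)$. One whose block consists of $\lfloor q/K\rfloor\ge2N$ coordinates of $y$ takes every value in $[0,H/(4\sqrt K)]$. Values of different variables can be prescribed independently.*

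In the next two lemmas $p=m+1$.

**LEMMA 3.3:** *Let $d\ge4N^2p$ and $q\ge2Np$. An adversary can answer $N$ successive evaluations so that:*

*(a) The answers agree with a quadratic $f_0\in\mathcal C_L$ that is nonpositive everywhere and vanishes at a point of $F$.*

*(b) If at most $m$ of the points lie outside $F$, the answers also agree with a quadratic $f_1\in\mathcal C_L$ such that $\max_\Omega f_1\ge LD_FH/(256\sqrt2\,Np)$.*

*Proof:* Take hidden variables $\xi_{ji}$ ($1\le j\le p$, $1\le i\le2N$) with blocks of $\lfloor d/(2Np)\rfloor$ coordinates of $x$. Take hidden variables $\eta_j$ ($1\le j\le p$) with blocks of $\lfloor q/p\rfloor$ coordinates of $y$. Set $\xi_{j0}=\eta_{p+1}=0$ and

$$\beta=\frac{D_F}{8N\sqrt{2Np}},\qquad \alpha_i=\begin{cases}N^{-1/2}&\text{if } i\le N,\\ 0&\text{if } i>N.\end{cases}$$

Define

$$c_0=\frac12\sum_{j=1}^p\sum_{i=1}^{2N}\big(\xi_{ji}-\xi_{j,i-1}+\alpha_i(\eta_j-\eta_{j+1})-\beta\big)^2,\qquad c_1=c_0-\frac{\xi_{pN}\,\eta_p}{\sqrt N}-\frac{\eta_p^2}{2}.$$

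When the squares are expanded, the linear terms telescope:

$$c_0=\sum_{j=1}^p\Big[\frac12\sum_{i=1}^{2N}(\xi_{ji}-\xi_{j,i-1})^2+\frac{\xi_{jN}(\eta_j-\eta_{j+1})}{\sqrt N}+\frac{(\eta_j-\eta_{j+1})^2}2-\beta\xi_{j,2N}+N\beta^2\Big]-\beta\sqrt N\,\eta_1. \tag{3.4}$$

The quadratic part of $c_0$ is $\frac12\|A(\xi,\eta)\|^2$ for a linear map with $\|A(\xi,\eta)\|\le2\|\xi\|+2\|\eta\|$. So $\|A\|^2\le8$. The quadratic part of $c_1$ has the same form, with the term $\eta_p-\eta_{p+1}$ deleted from $A$, and satisfies the same bound. Thus $f_0=-Lc_0/8$ and $f_1=-Lc_1/8$ belong to $\mathcal C_L$.

By (3.3), some point of $F$ has $\xi_{ji}=i\beta$ for all $i,j$. At that point $c_0=0$. Also by (3.3), some point of $\Omega$ has these values of $\xi$ and $\eta_1=\dots=\eta_p=\bar\eta$, where $\bar\eta=H/(4\sqrt p)$. There $c_0=\bar\eta^2/2$, so

$$c_1=-\beta\sqrt N\,\bar\eta,\qquad f_1=\frac{LD_FH}{256\sqrt2\,Np}.$$

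At time $k$ the adversary computes $c_0$ and its partial derivatives, giving the fixed variables their values at $z^k$ and the other variables the value $0$. It then fixes every free variable whose partial derivative is nonzero. By (3.2), $f_0(z^k)$ and $\nabla f_0(z^k)$ are now determined, and they are the answer. This proves (a).

Let $s_k$ be the number of points outside $F$ among $z^1,\dots,z^k$. We claim that the variables fixed up to the $k$-th answer belong to

$$\{\xi_{ji}\mid i>2N-k\ \text{ or }\ j\le s_k\}\cup\{\eta_j\mid j\le s_k+1\}. \tag{3.5}$$

This is trivial for $k=0$. Assume it for $k-1$, where $1\le k\le N$. A variable fixed at time $k$ either has a linear term in (3.4), or is coupled in (3.4) to a variable that is nonzero at $z^k$. The variables with linear terms are the $\xi_{j,2N}$ and $\eta_1$, and they belong to (3.5). By (3.2), the nonzero variables are of three kinds:

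- $\xi_{ji}$ with $i>2N-k+1$. Then $i>N$, so it is coupled only to $\xi_{j,i\pm1}$.
- $\xi_{ji}$ with $j\le s_{k-1}$. It is coupled at most to $\xi_{j,i\pm1}$, $\eta_j$ and $\eta_{j+1}$.
- $\eta_j$ with $j\le s_{k-1}+1$. This requires $z^k\notin F$, so $j\le s_k$. It is coupled at most to $\eta_{j\pm1}$, $\xi_{jN}$ and $\xi_{j-1,N}$.

All the coupled variables belong to (3.5), and the claim is proved.

If $s_N\le m<p$, neither $\xi_{pN}$ nor $\eta_p$ is ever of one of these three kinds. Both therefore vanish at $z^1,\dots,z^N$. Hence $c_0$ and $c_1$ have the same values and gradients at these points, which proves (b). $\square$

For the second adversary, let

$$\psi(y)=\frac1{\sqrt\kappa}\min_{\#J=\kappa}\sum_{i\in J}y_i.$$

This function is concave and 1-Lipschitz, and it is nonnegative on $[0,\gamma]^q$. We call a point of $\Omega$ *marked* if $\psi(y)>0$. This means that fewer than $\kappa$ components of $y$ vanish.

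**LEMMA 3.4:** *Let $d\ge4N^2$ and $p\le N$. An adversary can answer $N$ successive evaluations so that, for some $(\bar x,0)\in F$:*

*(a) The answers agree with a function $f_0\in\mathcal C_L$ that is nonpositive everywhere and satisfies $f_0(\bar x,y)=0$ for all $y\in[0,\gamma]^q$.*

*(b) If at most $m$ of the points are marked, there is $f_1\in\mathcal C_L$ that coincides with $f_0$ near each of the $N$ points and satisfies*

$$f_1(\bar x,y)\ge\frac{LD_F}{576\,N}\min\Big\{\psi(y),\frac{D_F}p\Big\}\qquad\text{for all } y\in[0,\gamma]^q.$$

*Each answer may include the germ of $f_0$ at the point.*

*Proof:* Take hidden variables $\xi_1,\dots,\xi_N$ with blocks of size $\lfloor d/(2N)\rfloor$, and $\eta_1,\dots,\eta_p$ with blocks of size $\lfloor d/(2p)\rfloor$. This time all the blocks lie in $x$. Put $R=D_F/6$ and $\sigma=R/(8N)$, and define the convex functions

$$U_i=\frac{\sigma\xi_i}{\sqrt N}+\sigma^2\Big(8-\frac{2i}N\Big)-\sigma\psi(y),\qquad V_j=\frac{\sigma\eta_j}{\sqrt p}+\sigma^2\Big(4-\frac{2j}p\Big),$$

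$$h_1=\max\{U_1,\dots,U_N,V_1,\dots,V_p\},\qquad h_0=\max\{h_1,0\}.$$

For a finite convex function $h$, let

$$\mathcal Mh(z)=\min_w\{h(w)+\tfrac12\|w-z\|^2\}$$

be its Moreau envelope. It is convex, has a 1-Lipschitz gradient and satisfies $\inf h\le\mathcal Mh\le h$. The minimizer $w$ depends continuously on $z$ and satisfies $z-w\in\partial h(w)$. We set $f_0=-L\mathcal Mh_0$ and $f_1=-L\mathcal Mh_1$. Clearly $f_0\le0$.

By (3.3), there is a feasible $\bar x$ with all $\xi_i=-R/\sqrt N$ and all $\eta_j=-R/\sqrt p$. Since $8\sigma^2=\sigma R/N$ and $p\le N$,

$$U_i(\bar x,y)\le-\sigma\psi(y),\qquad V_j(\bar x,y)\le-\sigma R/(2p).$$

These inequalities give the assertions about $f_0(\bar x,y)$ and $f_1(\bar x,y)$.

Let $s$ be the number of marked points among $z^1,\dots,z^k$, and suppose that $s\le m$. At time $k$ the adversary fixes $\xi_k$. If $z^k$ is marked, it also fixes $\eta_s$. It answers according to $-L\mathcal Mh^k$, where

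$$h^k=\max\{U_1,\dots,U_k,V_1,\dots,V_s\}.$$

If an $(m+1)$-th marked point arrives, the adversary fixes all the remaining variables and answers according to $f_0$ from then on.

It remains to show that $\mathcal Mh^k=\mathcal Mh_0=\mathcal Mh_1$ near $z^k$ when $s\le m$. Let $w$ be the minimizer that defines $\mathcal Mh^k(z^k)$. The vector $z^k-w$ is a convex combination of subgradients of the functions that appear in $h^k$. Together with (3.2), this shows that:

- $\xi_i(w)=0$ for $i>k$, and $\eta_j(w)=0$ for $j>s$;
- $\xi_k(w)\ge-\sigma/\sqrt N$;
- $\eta_s(w)\ge-\sigma/\sqrt p$ if $z^k$ is marked;
- the $y$-components of $w$ and $z^k$ differ by at most $\sigma$ in norm.

Hence $U_k(w)-U_i(w)\ge\sigma^2/N>0$ for $i>k$. For $j>s$, which includes $j=p$, we have

$$V_j(w)=\sigma^2(4-2j/p)\in(0,4\sigma^2).$$

If $z^k$ is not marked, then $\psi\le\sigma$ at $w$, and so

$$U_k(w)\ge\sigma^2(-1/N+6-1)\ge4\sigma^2.$$

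If $z^k$ is marked, then

$$V_s(w)\ge\sigma^2\big(4-(2s+1)/p\big)>V_j(w)\qquad\text{for all } j>s.$$

In both cases $h^k(w)$ is strictly larger than $0$ and than all the omitted functions. So $h^k=h_0=h_1$ near $w$. The minimizer varies continuously with $z$, and a local minimizer of a convex function is global. The three envelopes therefore agree near $z^k$. $\square$

*Proof of Theorems 3.2 and 3.3:* We use Lemma 3.3 for Theorem 3.2, calling a point marked if it lies outside $F$. We use Lemma 3.4, with $y=(\gamma,\dots,\gamma)$, for Theorem 3.3. In each case the lower bound $\varepsilon$ for $\max_\Omega f_1$ is strictly larger than the error bound $\varepsilon'$ assumed in the theorem.

Choose $0<\mu<(\varepsilon-\varepsilon')/(q\gamma)$. Run the method against the adversary, subtracting the linear function $\mu\sum y_i$ from each answer.

Suppose that at most $m$ points are marked. Then this is the run of the method on $f_1-\mu\sum y_i$. All the values observed are nonpositive, whereas the maximum is at least $\varepsilon-\mu q\gamma>\varepsilon'$. This contradicts the hypothesis.

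So more than $m$ points are marked in the run on $f=f_0-\mu\sum y_i$. The maximizers of $f$ are the points of $F$ where $f_0=0$. At these points $\nabla f_0=0$, so $\partial f/\partial y_i=-\mu$. Thus $F$ is strictly optimal. $\square$

*Proof of Corollary 3.1:* Here $D_F=H=D/\sqrt2$. Theorem 3.2 gives the lower bound. The upper bound follows from (3.1), since $m+1\le N$ and $32(1+1/\sqrt2)<55$. $\square$

*Proof of Theorem 3.4:* Choose $N_1<N_2<\cdots$ such that

$$\rho_{N_i}<\frac{\varepsilon_i}2,\qquad\text{where}\quad\varepsilon_i=\frac{8^{-i}}{1152\,N_i(m_{N_i}+1)}.$$

Let $X_i$ be the centered cube of dimension $4N_i^2$ and diameter $2^{-i}$. Let $\Omega=\prod_iX_i\times[0,1]$, with points $z=(x^1,x^2,\dots,y)$. This box is compact and $D^2=4/3$. Define

$$\phi(y)=\sum_{i\ge1}2^{-i-2}\min\{\varepsilon_1,\dots,\varepsilon_i\}\,[y-2^{-i}]_+^2.$$

Then $\phi$ is convex and $\phi'$ is $\frac12$-Lipschitz. Moreover $\phi(0)=0$, $\phi(y)>0$ for $y>0$, and $\phi(2^{-i})\le\varepsilon_i/2$.

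For each $i$, let an adversary from Lemma 3.4 act on the variables $(x^i,y)$, with

$$q=\kappa=\gamma=1,\qquad N=N_i,\qquad m=m_{N_i},\qquad L=L_i=2^{-i-1}.$$

After $N_i$ evaluations it has determined $f_0^i$ and $\bar x^i$, and it answers according to $f_0^i$ from then on. The method receives the sum of all the answers, with $\phi(y)$ subtracted.

Each answer of adversary $i$ comes from a function in $\mathcal C_{L_i}$ that attains its global maximum $0$ at a point of norm at most $1$. For such a function, the value at $z$ is bounded in modulus by $L_i(\|z\|+1)^2/2$ and the gradient by $L_i(\|z\|+1)$. So all the sums converge uniformly on bounded sets, and we obtain the run of the method on

$$f(z)=\sum_if_0^i(x^i,y)-\phi(y)\in\mathcal C_1.$$

We have $f\le-\phi(y)$ and $f(\bar x,0)=0$, where $\bar x=(\bar x^1,\bar x^2,\dots)$. Hence every maximizer lies in $F$.

Suppose that $\nu_{N_i}(f)\le m_{N_i}$. Then $\tilde f=f-f_0^i+f_1^i$ belongs to $\mathcal C_1$ and produces the same first $N_i$ answers. All the values in these answers are nonpositive. But Lemma 3.4 gives

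$$\tilde f(\bar x,2^{-i})\ge\varepsilon_i-\phi(2^{-i})>\rho_{N_i}.$$

This is impossible for large $i$. Therefore $\nu_{N_i}(f)>m_{N_i}$ for all large $i$.

For the last assertion, choose increasing integers $n_i>i$ with $n_i\rho_{n_i}\le1/(i(i+1))$. Apply the first assertion with $m_N=\#\{i\mid n_i\le N\}$, which tends to infinity. $\square$

*Remarks:* (i) Under the dimension hypotheses of Theorem 3.2, the second term of (3.1) is sharp up to a constant for every ratio $H/D_F$. Use Theorem 3.2 if $H\ge D_F$, and Theorem 3.3 with $\kappa=q$ otherwise. The first term is the usual error of acceleration.

(ii) Let $\Omega$ be a cube with $d=q\ge4N^2$, and suppose that a method guarantees $e_N\le CLD^2/N^2$ on $\mathcal C_L$, where $C\ge1$. Let $0<\zeta\le1$ and $N\ge1200\,C/\sqrt\zeta$. Apply Theorem 3.3 with $\kappa=\lceil\zeta q\rceil$. On some problem for which $F$ is strictly optimal, at least $\lfloor N/(1200\,C)\rfloor$ evaluation points keep fewer than $\zeta q$ of the $q$ bounds of $F$ active.

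(iii) For a quadratic, $q$ evaluations outside $F$ and one in $F$ determine the columns of the Hessian that correspond to $y$. All later evaluations can then be simulated within $F$. This explains why $q$ grows with $m$ in Theorem 3.2. Theorem 3.3 shows that a single bound suffices for general functions.

(iv) A product of two iteration counts also appears in upper bounds for the gradient norm, when one accelerated method is followed by another [12, 18]. Step 3 of Algorithm 2.1 uses the same two-phase idea.

## 4. FINAL REMARKS

Our results are worst-case statements, and we report no numerical experiments. The multipliers in the examples are small, and the functions depend on the method. Theorem 3.4 concerns guarantees that are uniform in $f$. Indeed, Algorithm 2.2 satisfies $e_N(f)\le C_f/N^2$ for each fixed $f$, where $C_f$ depends on the time at which a nonoptimal face is abandoned.

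As with the classical bound $1/N^2$, some hypothesis on the dimension is necessary. In fixed dimension a cutting plane method makes $\delta$ in Lemma 2.1 exponentially small, and the square root in (2.2) then costs only a constant factor in the number of evaluations. For this reason Theorem 3.4 is stated in $\ell^2$.

Theorem 3.4 uses identification in the usual sense that a bound active at every solution eventually stays active. The property proved in [8], that the closure of the final face contains a solution, is weaker. We have not determined the smallest dimension in which Corollary 3.1 holds, nor whether it extends to randomized methods.
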